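\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic}
\usepackage[margin=1.05in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{A Short Convergence Proof for Distributed Stochastic Compositional Optimization with Aggregative Structure}
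\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
D-ASCGD is a method of Zhao and Liu for stochastic compositional problems whose inner function is an average over the agents of a network. We give a short proof that every agent attains the rate $\mathcal{O}(K^{-1/2})$. In a mean-square norm over the whole run, all consensus and tracking errors are controlled by one number, the size of the search directions, and one scalar inequality bounds that number. No Lyapunov function is needed, and the constants in the stepsizes need not be small. Exchanging one lemma gives the same rate under communication compression. We also recover the explicit bound of Zhao and Liu, up to an absolute factor in its last term, after correcting two of its constants. Examples show that the bound is false if either correction is omitted.

\medskip
\noindent{\bf Key words.} Stochastic compositional optimization, aggregative structure, small-gain argument, communication compression

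\section{Introduction}

Compositions of expectations arise in policy evaluation, meta-learning and risk-averse optimization. We study the version in which $n$ agents on a network solve
\begin{equation}\label{model}
\min_{x\in\R^d}\ h(x):=\frac1n\sum_{i=1}^n f_i\big(g(x)\big),\qquad g(x):=\frac1n\sum_{j=1}^n g_j(x).
\end{equation}
Only agent $i$ can sample $g_i(x)=\E[G_i(x;\phi_i)]\in\R^p$ and $f_i(y)=\E[F_i(y;\zeta_i)]\in\R$. Each agent must therefore learn both $g$ and $\nabla g$ through its neighbors.

Centralized methods for compositional problems were developed by Wang et al.\ \cite{WFL} and Chen et al.\ \cite{CSY}, among others. Gao and Huang \cite{GH} treat networks in which each agent has its own inner function. Li et al.\ \cite{LXH} study deterministic aggregative problems, and Yang et al.\ \cite{YZW} study gossip methods for multi-level problems. For problem \eqref{model}, Zhao and Liu \cite{ZL} introduce D-ASCGD and its compressed variant CD-ASCGD, with the rate $\mathcal{O}(K^{-1/2})$ as their main result. Theirs is the only earlier proof for these methods that we know of. It couples five one-step recursions (eight with compression) through a Lyapunov function with tuned weights, and it splits the gradient error into seven parts.

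Our proof rests on the following observation. The size $u$ of the search directions bounds the motion of the iterates, and this motion bounds both tracking errors. Since the outer gradients are bounded in mean square, only the Jacobian error feeds back into $u$. So we need one estimate for gossip, one for a tracker, and one scalar inequality to close the loop. When the loop does not close, the trivial bound on $\nabla h$ already suffices, so the result covers all stepsizes.

The tools are known. Small-gain arguments were brought to distributed optimization by Nedi\'c et al.\ \cite{NOS}. Error estimates summed over time are used by Xu et al.\ \cite{XZSX} and, closest to our setting, by Xin et al.\ \cite{XKK}, who combine the same estimator with gradient tracking for non-compositional problems. The variance recursion is that of Cutkosky and Orabona \cite{CO}, also used in \cite{ZL}, and the descent step follows Ghadimi and Lan \cite{GL}. Treating compressed gossip as an exchangeable component follows Koloskova et al.\ \cite{KSJ}. Our contribution is the reduction of the analysis of \eqref{model} to a single loop. No result of these papers is assumed.

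Section \ref{sec:method} recalls the method and its assumptions. Section \ref{sec:analysis} proves the rate, and Section \ref{sec:comp} extends it to compression. Section \ref{sec:compare} relates our bound to the constants printed in \cite{ZL}.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ for the spectral norm. A bold letter $\bv=(v_1,\dots,v_n)$ is a family of random vectors or matrices, one per agent. We put $\bar v=\frac1n\sum_i v_i$, $\bv^\perp=(v_i-\bar v)_i$ and $\bW\bv=(\sum_jw_{ij}v_j)_i$. For a sequence of families, $\Delta\bv_k=\bv_{k+1}-\bv_k$ and
\[
|\bv_k|^2:=\frac1n\sum_{i=1}^n\E\|v_{i,k}\|^2,\qquad \|\bv\|_K^2:=\frac1K\sum_{k=1}^K|\bv_k|^2 .
\]
A single vector is identified with the family of its $n$ copies. Both $|\cdot|$ and $\|\cdot\|_K$ are $L^2$ norms, in which $\bv\mapsto\bar v$ and $\bv\mapsto\bv^\perp$ are orthogonal projections.

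\section{D-ASCGD method}\label{sec:method}

Agent $i$ keeps variance-reduced estimates \cite{CO} of $g_i$ and $\nabla g_i$, denoted $G_{i,k}$ and $\hat G_{i,k}$. Dynamic average consensus \cite{ZM} turns them into estimates $y_{i,k}$ and $z_{i,k}$ of $g$ and $\nabla g$.

\begin{algorithm}[H]
\caption{D-ASCGD \cite{ZL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_{i,1}\in\R^d$, $y_{i,1}=G_{i,1}\in\R^p$, $z_{i,1}=\hat G_{i,1}\in\R^{d\times p}$; stepsizes $\alpha>0$ and $\beta,\gamma\in(0,1]$
\FOR{$k=1,\dots,K$}
\STATE Each agent $i$ draws $(\phi_{i,k+1},\zeta_{i,k+1})$ and sets $U_{i,k}=z_{i,k}\nabla F_i(y_{i,k};\zeta_{i,k+1})$
\STATE $\bx_{k+1}=\bW\bx_k-\alpha\bU_k$
\STATE $G_{i,k+1}=(1-\beta)\big(G_{i,k}-G_i(x_{i,k};\phi_{i,k+1})\big)+G_i(x_{i,k+1};\phi_{i,k+1})$
\STATE $\hat G_{i,k+1}=(1-\gamma)\big(\hat G_{i,k}-\nabla G_i(x_{i,k};\phi_{i,k+1})\big)+\nabla G_i(x_{i,k+1};\phi_{i,k+1})$
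\STATE $\by_{k+1}=\bW\by_k+\Delta\bG_k$,\quad $\bz_{k+1}=\bW\bz_k+\Delta\hat\bG_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The samples are copies of $(\phi_i,\zeta_i)$, independent across agents and iterations and independent of the square-integrable initial values. Let $\mathcal F_k$ be generated by everything that precedes the draw in iteration $k$. Put $\bg_k=(g_i(x_{i,k}))_i$ and $\nabla\bg_k=(\nabla g_i(x_{i,k}))_i$. The assumptions are those used in \cite{ZL}.

\begin{ass}[Objective function]\label{ass:obj}
There are positive constants $L_g,L_f,C_g,C_f,V_g,V_g'$ such that, almost surely, for all $i,x,x',y,y'$:
\begin{itemize}
\item[(a)] $\|\nabla G_i(x;\phi_i)-\nabla G_i(x';\phi_i)\|_{\op}\le L_g\|x-x'\|$ and $\|\nabla F_i(y;\zeta_i)-\nabla F_i(y';\zeta_i)\|\le L_f\|y-y'\|$;
\item[(b)] $\E[G_i(x;\phi_i)\,|\,\zeta_i]=g_i(x)$, $\E[\nabla G_i(x;\phi_i)\,|\,\zeta_i]=\nabla g_i(x)$ and $\E[\nabla F_i(y;\zeta_i)\,|\,\phi_i]=\nabla f_i(y)$;
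\item[(c)] $\E[\|\nabla G_i(x;\phi_i)\|_{\op}^2\,|\,\zeta_i]\le C_g$ and $\E[\|\nabla F_i(y;\zeta_i)\|^2\,|\,\phi_i]\le C_f$;
\item[(d)] $\E[\|G_i(x;\phi_i)-g_i(x)\|^2\,|\,\zeta_i]\le V_g$ and $\E[\|\nabla G_i(x;\phi_i)-\nabla g_i(x)\|_{\op}^2\,|\,\zeta_i]\le V_g'$.
\end{itemize}
\end{ass}

\begin{ass}[Weight matrix]\label{ass:W}
$\bW$ is nonnegative and doubly stochastic, and $\rho:=\|\bW-\frac1n\mathbf{1}\mathbf{1}^\top\|_{\op}<1$.\footnote{In \cite{ZL}, $\rho<1$ is inferred from strong connectivity and is needed to define the constants. We state it directly, since a cyclic permutation matrix is strongly connected and has $\rho=1$.}
\end{ass}

By Assumption \ref{ass:obj} and induction on $k$, all iterates are square integrable, so every norm below is finite. Set
\[
\tau=\frac1{1-\rho},\qquad M=\sqrt{C_fC_g},\qquad L=C_gL_f+\sqrt{C_f}\,L_g .
\]
Jensen's inequality gives $\|\nabla g\|_{\op}\le\sqrt{C_g}$ and $\|\nabla f_i\|\le\sqrt{C_f}$, and shows that $\nabla g$ and $\nabla f_i$ inherit the Lipschitz constants in (a). Hence $\nabla h=\frac1n\sum_i\nabla g\,\nabla f_i(g)$ satisfies $\|\nabla h\|\le M$. Adding and subtracting $\nabla g(x)\nabla f_i(y)$ gives
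\begin{equation}\label{split}
\big\|z\nabla f_i(y)-\nabla g(x)\nabla f_i(g(x))\big\|\le\sqrt{C_f}\,\|z-\nabla g(x)\|_{\op}+\sqrt{C_g}\,L_f\|y-g(x)\| .
\end{equation}
The choice $(y,z)=(g(x'),\nabla g(x'))$ shows that $\nabla h$ is $L$-Lipschitz.

\section{Convergence analysis for D-ASCGD}\label{sec:analysis}

We need two lemmas, whose proofs are in Appendix \ref{apd}. The first applies to each of $\bx$, $\by$ and $\bz$.

\begin{lem}\label{lem:gossip}
Let Assumption \ref{ass:W} hold, let $\bv_{k+1}=\bW\bv_k+\bq_k$, and put $I_v=\sqrt\tau\,|\bv_1^\perp|$. Then
\begin{equation}\label{gossip}
\bar v_{k+1}=\bar v_k+\bar q_k,\qquad
\max\Big\{\|\bv^\perp\|_K,\ \tfrac12\|\Delta\bv\|_K\Big\}\le\tau\|\bq\|_K+\frac{I_v}{\sqrt K}.
\end{equation}
\end{lem}

The second says that a tracker is accurate when the iterates nearly agree and move slowly. Put $\Lambda_\theta=5\tau+2/\sqrt\theta$, and collect the noise and the initial errors in
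\[
R_y=\frac{1}{\sqrt{C_g}}\Big(\beta\sqrt{V_g}+\frac{|\bG_1-\bg_1|+I_y/\tau}{\sqrt K}\Big),\quad
R_z=\frac{1}{\sqrt p\,L_g}\Big(\gamma\sqrt{pV_g'}+\frac{|\hat\bG_1-\nabla\bg_1|+I_z/\tau}{\sqrt K}\Big).
\]

\begin{lem}\label{lem:track}
Let Assumptions \ref{ass:obj} and \ref{ass:W} hold, and put $\omega=\max\{\|\bx^\perp\|_K,\frac12\|\Delta\bx\|_K\}$. Then
\[
\|\by-g(\bar x)\|_K\le\sqrt{C_g}\,\Lambda_\beta\,(\omega+R_y),\qquad
\|\bz-\nabla g(\bar x)\|_K\le\sqrt p\,L_g\Lambda_\gamma\,(\omega+R_z).
\]
\end{lem}

The main result is expressed through the quantities
\[
A_y=C_gL_f\Lambda_\beta,\quad A_z=\sqrt{pC_f}\,L_g\Lambda_\gamma,\quad A=A_y+A_z,\quad
\varepsilon=\tau\alpha M+\frac{I_x}{\sqrt K}+R_y+R_z .
\]

\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:obj} and \ref{ass:W} hold, and let $\alpha>0$ and $\beta,\gamma\in(0,1]$. If $\tau\alpha A_z\le\frac12$, then for every agent $i$,
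\begin{equation}\label{rate}
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\le
\frac{4\,\E[h(\bar x_1)-h(\bar x_{K+1})]}{\alpha K}+\frac{4LC_fC_g\alpha}{n}+(10A^2+8nL^2)\,\varepsilon^2 .
\end{equation}
If $\tau\alpha A_z>\frac12$, the left side is at most $4A^2\varepsilon^2$. In particular, if $h$ is bounded below and $(\alpha,\beta,\gamma)=(s_1,s_2,s_3)/\sqrt K$ with any fixed $s_1,s_2,s_3>0$, the left side is $\mathcal{O}(K^{-1/2})$.
\end{thm}

\begin{proof}
If $\tau\alpha A_z>\frac12$, then $\|\nabla h\|\le M\le2A_z\tau\alpha M\le2A\varepsilon$ everywhere. So assume $\tau\alpha A_z\le\frac12$.

\emph{Closing the loop.} Put $u=\|\bU\|_K$ and $T=\tau\alpha u+I_x/\sqrt K+R_y+R_z$. Lemma \ref{lem:gossip} for $\bx$, followed by Lemma \ref{lem:track}, gives
\begin{equation}\label{errors}
\|\bx^\perp\|_K\le T,\qquad \sqrt{C_g}\,L_f\|\by-g(\bar x)\|_K\le A_yT,\qquad \sqrt{C_f}\,\|\bz-\nabla g(\bar x)\|_K\le A_zT .
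\end{equation}
We have $\E[\|U_{i,k}\|^2\,|\,\mathcal F_k]\le C_f\|z_{i,k}\|_{\op}^2$ and $\|z_{i,k}\|_{\op}\le\sqrt{C_g}+\|z_{i,k}-\nabla g(\bar x_k)\|$. Therefore
\begin{equation}\label{loop}
u\le M+A_zT .
\end{equation}
Inserting this in the definition of $T$ gives $T\le\varepsilon+T/2$, that is, $T\le2\varepsilon$.

\emph{Descent.} Let $D_k=\E[\bar U_k\,|\,\mathcal F_k]=\frac1n\sum_jz_{j,k}\nabla f_j(y_{j,k})$. Then $\|D\|_K\le u$, and \eqref{split} and \eqref{errors} give $\|D-\nabla h(\bar x)\|_K\le AT$. The $U_{j,k}$ are independent given $\mathcal F_k$, so $|\bar U_k|^2\le|D_k|^2+|\bU_k|^2/n$. Since $\bar x_{k+1}=\bar x_k-\alpha\bar U_k$ and $\nabla h$ is $L$-Lipschitz,
\[
\E h(\bar x_{k+1})\le\E h(\bar x_k)-\alpha\E\langle\nabla h(\bar x_k),D_k\rangle+\frac{L\alpha^2}{2}\Big(|D_k|^2+\frac{|\bU_k|^2}{n}\Big).
\]
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and average over $k$:
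\begin{equation}\label{descent}
\|\nabla h(\bar x)\|_K^2\le\frac{2\,\E[h(\bar x_1)-h(\bar x_{K+1})]}{\alpha K}+A^2T^2+(L\alpha-1)\|D\|_K^2+\frac{L\alpha u^2}{n}.
\end{equation}
From $L\alpha-1\le L^2\alpha^2/4$ and $\alpha u\le T$, and from \eqref{loop} and $2\alpha A_z\le1$, we get
\[
(L\alpha-1)\|D\|_K^2\le\frac{L^2T^2}{4},\qquad \frac{L\alpha u^2}{n}\le\frac{2L\alpha M^2}{n}+LAT^2 .
\]
Since $\Lambda_\beta,\Lambda_\gamma\ge7$, we have $L\le A/7$. The terms in $T^2$ thus add up to at most $\frac54A^2T^2\le5A^2\varepsilon^2$. Finally, the left side of \eqref{rate} is at most $2\|\nabla h(\bar x)\|_K^2+2nL^2\|\bx^\perp\|_K^2$, and $\|\bx^\perp\|_K\le2\varepsilon$. This proves \eqref{rate}.

For the last claim, $K\varepsilon^2$ does not depend on $K$, while $A^2=\mathcal{O}(\sqrt K)$.
\end{proof}

With these stepsizes $\tau\alpha A_z=\mathcal{O}(K^{-1/4})$, so \eqref{rate} applies for all large $K$. The only term that grows with $n$ is $8nL^2\varepsilon^2$, which is of order $1/K$.

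\section{Compressed D-ASCGD method}\label{sec:comp}

CD-ASCGD \cite{ZL} communicates by the procedure of Liu et al.\ \cite{LEAD}. For each $v\in\{x,y,z\}$, it replaces the update $\bv_{k+1}=\bW\bv_k+\bq_k$ of Algorithm \ref{alg} by
\begin{equation}\label{comm}
\begin{gathered}
\breve\bv_k=\bH^v_k+\mathcal C_v(\bv_k-\bH^v_k),\qquad \bH^v_{k+1}=(1-\alpha_v)\bH^v_k+\alpha_v\breve\bv_k,\\
\bv_{k+1}=\bv_k+\alpha_w(\bW-\bI)\breve\bv_k+\bq_k .
\end{gathered}
\end{equation}
The compressor $\mathcal C_v$ acts agent by agent with fresh randomness. The agents also maintain $\bW\bH^v_k$, so only compressed messages are sent. Compression precedes sampling in each iteration, so $\breve\bv_k$ is $\mathcal F_k$-measurable.

\begin{ass}[Compressors]\label{ass:C}
For each $v$ there are $r_v>0$ and $\psi_v\in(0,1]$ such that $\E\|\mathcal C_v(m)/r_v-m\|^2\le(1-\psi_v)\|m\|^2$ for all $m$.
\end{ass}

\begin{lem}\label{lem:cgossip}
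Let Assumptions \ref{ass:W} and \ref{ass:C} hold, and let
\begin{equation}\label{cstep}
0<\alpha_v\le\frac1{r_v},\qquad 0<\alpha_w\le\frac{(1-\rho)\,\alpha_vr_v\psi_v}{24(1+2r_v)} .
\end{equation}
Then the iteration \eqref{comm} satisfies \eqref{gossip} with $\tau$ and $I_v$ replaced by
\[
\breve\tau=2\tau/\alpha_w,\qquad \breve I_v=\breve\tau\big(|\bv_1^\perp|+|\bv_1-\bH^v_1|\big).
\]
\end{lem}

\begin{thm}\label{thm:crate}
Let Assumptions \ref{ass:obj}--\ref{ass:C} hold, and let \eqref{cstep} hold for $v=x,y,z$. Then Theorem \ref{thm:rate}, including the rate $\mathcal{O}(K^{-1/2})$, holds for CD-ASCGD with $\breve\tau$ and $\breve I_v$ in place of $\tau$ and $I_v$ throughout.
\end{thm}

\begin{proof}
The proofs of Lemma \ref{lem:track} and Theorem \ref{thm:rate} use three facts about communication: \eqref{gossip} holds, $\tau\ge1$, and $\bx_{k+1}$ is determined by $\mathcal F_k$ and the $\zeta_{j,k+1}$. Lemma \ref{lem:cgossip} and \eqref{comm} supply all three.
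\end{proof}

Condition \eqref{cstep} can always be met. It takes the place of the conditions of \cite[Theorem 2]{ZL}, which cannot be met when $n\ge2$. Indeed, those include $24(1+\rho_w^2)\alpha_w^2\le(1-\rho_w^2)^2$, where $\rho_w$ is the norm of $\bI+\alpha_w(\bW-\bI)$ on zero-mean vectors. This forces $12\alpha_w^2\le(1-\rho_w)^2$, whereas $0<1-\rho_w\le2\alpha_w$. For $n=1$ the two methods coincide.

\section{Comparison with the original bound}\label{sec:compare}

The proofs of the rates do not depend on this section. Let $(\alpha,\beta,\gamma)=(s_1,s_2,s_3)/\sqrt K\in(0,1)^3$, $\delta=1-\rho^2$ and $\kappa=(1+\rho^2)/\delta$. The constants of \cite{ZL} simplify to
\begin{gather*}
c_1=\frac{\delta}{768\kappa C_g},\quad c_2=\frac{\delta}{768\kappa L_g^2},\quad c_3=\frac{\delta}{1152C_g},\quad c_4=\frac{\delta}{1152pL_g^2},\quad c_5=\frac{\delta C_f}{24},\\
c_6=\max\Big\{\frac{2C_g^2L_f^2+2C_fL_g^2}{n}+\frac{L^2}{4},\ \frac{2C_gL_f^2}{n\min\{c_1,c_3\}},\ \frac{(4+3L)pC_f}{2n\min\{c_2,c_4\}}\Big\},\\
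a=\max\Big\{1-\frac\delta3,\ 1-\frac\delta2+\frac{3pc_5\alpha^2}{c_2},\ (1-\beta)^2+6\beta^2,\ (1-\gamma)^2+6p\gamma^2+\frac{3pc_5\alpha^2}{c_4}\Big\},\\
b=3npc_5C_gs_1^2+3(\kappa c_1+c_3)V_gs_2^2+3(2\kappa c_2+c_4)V_g's_3^2,\\
V_1=n\big(|\bx_1^\perp|^2+c_1|\by_1^\perp|^2+c_3|\bG_1-\bg_1|^2+c_4|\hat\bG_1-\nabla\bg_1|^2\big)+c_2\E\|\bz_1^\perp\|_{\op}^2,
\end{gather*}
where $\bz_1^\perp$ is stacked as an $nd\times p$ matrix. With the brackets in its first numerator restored, \cite[Theorem 1]{ZL} asserts
\begin{equation}\label{orig}
\frac1K\sum_{k=1}^K\E\|\nabla h(x_{i,k})\|^2\le\frac{8\,\E[h(\bar x_1)-h(\bar x_{K+1})]}{s_1\sqrt K}+\frac{24pLC_fC_gs_1}{n\sqrt K}+\frac{C\,c_6(V_1+b)}{K(1-a)}
\end{equation}
with $C=8$. Its stepsize conditions, whose role is to ensure $a<1$, are
\begin{equation}\label{origstep}
\alpha^2<\frac{\delta c_2}{6pc_5},\qquad \beta<\frac{2(1+\rho^2)}{7-5\rho^2},\qquad \Big(1+\frac{6pL_g}{\kappa}\Big)\gamma+\frac{3pc_5\alpha^2}{c_4\gamma}<2 .
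\end{equation}
Two corrections are needed.
\begin{itemize}
\item[(i)] Add $\kappa C_f$ to $c_5$. This term occurs in \cite[(7)]{ZL} but is lost when the recursions are summed.
\item[(ii)] In $b$, replace $V_g,V_g'$ by $nV_g,nV_g'$. The noise in \cite[Lemma 1]{ZL} is a sum over $n$ agents.
\end{itemize}
Below, $\lesssim$ and $\asymp$ hide absolute constants only.

\begin{cor}\label{cor}
Let Assumptions \ref{ass:obj} and \ref{ass:W} hold, and make corrections (i) and (ii). Then \eqref{orig} holds with an absolute constant $C$ whenever $a<1$.
\end{cor}

\begin{proof}
From $a<1$ we get $3pc_5\alpha^2<\min\{\delta c_2/2,\,2\gamma c_4\}$. Since $c_5\ge\kappa C_f$ and $\delta/\kappa\le2/\tau^2$, this gives $\tau\alpha\sqrt{pC_f}\,L_g<\min\{1/(33\tau),\sqrt\gamma/29\}$. Hence $\tau\alpha A_z<\frac5{33}+\frac2{29}<\frac12$, and \eqref{rate} applies.

Because $\kappa\asymp1/\delta\asymp\tau$, the definitions give
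\[
nc_6\gtrsim\tau^2(C_g^2L_f^2+pC_fL_g^2)+nL^2,\qquad \frac1{1-a}\gtrsim\tau+\frac1\beta+\frac1\gamma,\qquad \frac{\tau(V_1+b)}{nK}\gtrsim\varepsilon^2 .
\]
The last comparison is term by term and uses $n|\bz_1^\perp|^2\le p\,\E\|\bz_1^\perp\|_{\op}^2$. The first two yield $A^2+nL^2\lesssim nc_6/(\tau(1-a))$, so the last term of \eqref{rate} is $\lesssim c_6(V_1+b)/(K(1-a))$. Doubling the nonnegative right side of \eqref{rate} now gives \eqref{orig}.
\end{proof}

We do not claim the value $C=8$. The next two examples show that if either correction is omitted, \eqref{orig} fails for every absolute constant $C$. In both, $d=p=1$ and $\rho=1-\eta$ with $\eta$ small, and the stepsizes satisfy \eqref{origstep} and $a<1$. The first uses a two-agent network with an eigenvalue near $-1$, a device also used for gradient tracking by Alghunaim et al.\ \cite{ACS}.

\begin{exa}[Without (i)]
Let $n=2$, $w_{11}=w_{22}=\eta/2$ and $\mathbf o=(1,-1)$, so that $\bW\mathbf o=-\rho\,\mathbf o$. Take the noiseless functions $G_i(x)=x+(1-\eta/2)o_i$ and $F_i=h$, where $h(0)=0$ and $h'(y)=\max\{-1,\min\{1,2y+1\}\}$. Assumption \ref{ass:obj} holds with $C_f=C_g=L_g=1$, $L_f=2$ and $V_g=V_g'=\eta^4$. Let $\alpha=\eta^2/2$ and $\beta=\gamma=1/7$, and start from $\bx_1=\frac\eta2\mathbf o$, $\by_1=\mathbf o$, $z_{i,1}=1$.

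Substitution shows that $\bx_{k+1}=-\bx_k$ and $\by_{k+1}=-\by_k$ for all $k$. The left side of \eqref{orig} is therefore at least $(1-\eta)^2$. On the right, $\bar x_k=0$, $c_6\asymp\eta^{-2}$, $1-a\asymp\eta$ and $b/K\asymp\eta^5$. So the right side is $\mathcal{O}(\eta^2)$ once $K$ is large.
\end{exa}

\begin{exa}[Without (ii)]
Let $n\ge\eta^{-2}$ and $\bW=\rho\bI+\frac\eta n\mathbf 1\mathbf 1^\top$. Take $F_i=h=\sin$ and $G_i(x;\phi_i)=x+\phi_i$, with $\phi_i$ centered Gaussian of variance $V_g=\eta^{-3/2}$. The other constants in Assumption \ref{ass:obj} can be taken to be $1$. Let $\beta=\gamma=\eta$, $x_{i,1}=y_{i,1}=0$ and $z_{i,1}=1$, so that $V_1=0$.

Fix $K$ and let $\alpha\to0$. The left side of \eqref{orig} tends to $1$. The trackers tend to centered Gaussian families $\by_k$, with $\bar y_k$ independent of
\[
\by_k^\perp=\eta\sum_{j=0}^{k-2}\big(\rho^j-j\eta\rho^{j-1}\big)\boldsymbol\phi_{k-j}^\perp .
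\]
The bracket is at least $\frac12$ for $j\le1/(4\eta)$, so $\operatorname{Var}y_{1,k}\gtrsim\eta^{-1/2}$ for $k\ge1/\eta$. The first term on the right of \eqref{orig} tends to $\frac8K\sum_k\E\cos y_{1,k}=\frac8K\sum_k\exp(-\frac12\operatorname{Var}y_{1,k})$, and the second tends to $0$. In the limit, $c_6\asymp1$, $1-a\asymp\eta$ and $b/K\asymp\eta^{3/2}$. So the limit of the right side is $\mathcal{O}(\sqrt\eta)$ once $K$ is large.
\end{exa}

\appendix
\section{Proofs of the lemmas}\label{apd}

For $N\ge1$ and any two sequences of families,
\begin{equation}\label{sum}
|\mathbf a_{k+1}|\le\Big(1-\frac1N\Big)|\mathbf a_k|+|\mathbf b_k|\ \text{ for all }k\le K
\quad\Longrightarrow\quad
\|\mathbf a\|_K\le N\|\mathbf b\|_K+\sqrt{N/K}\,|\mathbf a_1| .
\end{equation}
Indeed, convexity gives $|\mathbf a_{k+1}|^2\le(1-\frac1N)|\mathbf a_k|^2+N|\mathbf b_k|^2$, and summing over $k$ gives $\frac1N\|\mathbf a\|_K^2\le N\|\mathbf b\|_K^2+|\mathbf a_1|^2/K$.

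\begin{proof}[\bf Proof of Lemma \ref{lem:gossip}]
Since $\bW$ is doubly stochastic, $\bar v_{k+1}=\bar v_k+\bar q_k$ and $|\bv_{k+1}^\perp|\le\rho|\bv_k^\perp|+|\bq_k|$. Now \eqref{sum} with $N=\tau$ bounds $\|\bv^\perp\|_K$. Next, $\Delta\bv_k=(\bW-\bI)\bv_k^\perp+\bq_k$, so $\|\Delta\bv\|_K\le(1+\rho)\|\bv^\perp\|_K+\|\bq\|_K$. It remains to note that $(1+\rho)\tau+1=2\tau$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:track}]
Put $\ell=\sqrt{C_g}$ and $\sigma=\sqrt{V_g}$. We use only the following facts. Given $\zeta_i$, the sample $G_i(x;\phi_i)$ has mean $g_i(x)$ and variance at most $\sigma^2$, and
\[
\E\big[\|G_i(x;\phi_i)-G_i(x';\phi_i)\|^2\,\big|\,\zeta_i\big]\le\ell^2\|x-x'\|^2 .
\]
The last fact follows by integrating $\nabla G_i$ along the segment and using Assumption \ref{ass:obj}(c). In particular, $g_i$ is $\ell$-Lipschitz.

Let $\be_k=\bG_k-\bg_k$ and
\[
\xi_{i,k}=G_i(x_{i,k+1};\phi_{i,k+1})-G_i(x_{i,k};\phi_{i,k+1})+\beta\big(G_i(x_{i,k};\phi_{i,k+1})-g_i(x_{i,k})\big).
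\]
Let $\E_k$ be the expectation given $\mathcal F_k$ and all the $\zeta_{j,k+1}$. This conditioning fixes $\be_k$, $\bx_k$ and $\bx_{k+1}$. Hence $\E_k\bxi_k=\Delta\bg_k$ and $\|\bxi\|_K\le2\ell\omega+\beta\sigma$. The update of $\bG_k$ reads
\[
\Delta\bG_k=\bxi_k-\beta\be_k,\qquad\text{so}\qquad \be_{k+1}=(1-\beta)\be_k+(\bxi_k-\E_k\bxi_k).
\]
The two summands are orthogonal, so $|\be_{k+1}|^2\le(1-\beta)|\be_k|^2+|\bxi_k|^2$. Summing over $k$ gives
\[
\sqrt\beta\,\|\be\|_K\le Q:=2\ell\omega+\beta\sigma+|\be_1|/\sqrt K,\qquad\text{and hence}\qquad\|\Delta\bG\|_K\le2Q .
\]
Since $\by_1=\bG_1$, \eqref{gossip} gives $\bar y_k=\bar G_k$. Thus
\[
\by_k-g(\bar x_k)=\by_k^\perp+\bar e_k+\frac1n\sum_{j=1}^n\big(g_j(x_{j,k})-g_j(\bar x_k)\big).
\]
Bound the three terms in turn, the first by \eqref{gossip}, and use $\tau\ge1$:
\[
\|\by-g(\bar x)\|_K\le\Big(2\tau Q+\frac{I_y}{\sqrt K}\Big)+\frac{Q}{\sqrt\beta}+\ell\omega\le\ell\Lambda_\beta(\omega+R_y).
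\]

By Assumption \ref{ass:obj}(a), (b), (d) and $\|\cdot\|\le\sqrt p\,\|\cdot\|_{\op}$, the facts listed at the start also hold for $\nabla G_i$ and $\nabla g_i$, with $\ell=\sqrt p\,L_g$ and $\sigma=\sqrt{pV_g'}$. The bound for $\bz$ is therefore the same estimate with $(\hat\bG,\bz,\gamma)$ in place of $(\bG,\by,\beta)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:cgossip}]
Put $\bmm_k=\bv_k-\bH^v_k$ and $N=2/(\alpha_vr_v\psi_v)\ge2$. Then \eqref{comm} reads
\begin{gather*}
\Delta\bv_k=\alpha_w(\bW-\bI)\bv_k^\perp+\tilde\bq_k,\qquad \tilde\bq_k:=\bq_k+\alpha_w(\bW-\bI)\big(\mathcal C_v(\bmm_k)-\bmm_k\big),\\
\bmm_{k+1}=(1-\alpha_vr_v)\bmm_k+\alpha_vr_v\big(\bmm_k-\mathcal C_v(\bmm_k)/r_v\big)+\Delta\bv_k .
\end{gather*}
The first line gives $\bar v_{k+1}=\bar v_k+\bar q_k$ and $|\bv_{k+1}^\perp|\le(1-\alpha_w/\tau)|\bv_k^\perp|+|\tilde\bq_k|$. The second, with $\sqrt{1-\psi_v}\le1-\psi_v/2$, gives $|\bmm_{k+1}|\le(1-1/N)|\bmm_k|+|\Delta\bv_k|$. Put $P=\|\tilde\bq\|_K+|\bv_1^\perp|/\sqrt K$. Then \eqref{sum} and the formula for $\Delta\bv_k$ yield
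\begin{equation}\label{chain}
\|\bv^\perp\|_K\le\frac{\tau}{\alpha_w}P,\qquad \|\Delta\bv\|_K\le3\tau P,\qquad \|\bmm\|_K\le3\tau NP+\sqrt{N/K}\,|\bmm_1| .
\end{equation}
Assumption \ref{ass:C} implies $|\mathcal C_v(\bmm_k)|\le2r_v|\bmm_k|$. By \eqref{cstep}, therefore,
\[
\|\tilde\bq-\bq\|_K\le2\alpha_w(1+2r_v)\|\bmm\|_K\le\frac{\|\bmm\|_K}{6\tau N}\le\frac P2+\frac{|\bmm_1|}{\sqrt K}.
\]
Hence $P\le2\|\bq\|_K+2(|\bv_1^\perp|+|\bmm_1|)/\sqrt K$. Insert this in \eqref{chain} and use $3/2\le1/\alpha_w$.
\end{proof}

\end{document}
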